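# ICE at Many Locations: Cycle Rank and the Cost of Learning Annotations

Claude

*Autonomous unpublished manuscript*

## Abstract

ICE-learning synthesizes an invariant from examples, counter-examples, and implications, and it handles a program with several loops by learning all of its invariants together. We ask what this costs. Suppose that the invariant at each location, taken alone, can be learned in $T$ rounds, and in $d$ rounds when there are no implications. Without implications, the costs of the locations add up. We show that with implications they can multiply, and that the number of factors is exactly the *cycle rank* $r$ of the control-flow graph, the parameter that Eggan introduced to study star height. For a fixed graph, we obtain a learner for the whole program that needs $O(d\,T^r\log T)$ rounds. Conversely, for every graph with a cycle and every $\varepsilon>0$, we construct concept classes with $d=O(\log T)$ on which every learner needs $T^{r-\varepsilon}$ rounds. In particular, the exponent for $j$ nested loops is $\lfloor\log_2(j+1)\rfloor$, and no polynomial in $T$ and the number of locations bounds the number of rounds.

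## 1. Introduction

A Floyd-Hoare proof has an invariant for every loop, and these invariants constrain one another along the paths of the program. The ICE framework of Garg, Löding, Madhusudan, and Neider [11] is well suited to such constraints. A *learner*, who never sees the program, conjectures a set of configurations. A *teacher* either accepts the set or refutes it with a configuration that must be included, a configuration that must be excluded, or an implication between two configurations.

To learn a whole annotation, Garg et al. make the program location a part of the configuration. They observe that multiple and nested loops then fit the framework, and they propose combining ICE-domains on programs with complex control as future work. Their analysis of convergence, however, treats one concept class at a time.

### Learning at many locations

We study the following question. *If the invariant at every location is easy to ICE-learn alone, how hard is it to learn all of them together?*

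In two familiar cases the costs add. If the teacher gives only labeled examples, we can run one learner per location and pass each example to the learner it concerns. The Houdini algorithm [10] drops at least one predicate at some location in every round. In general, however, an implication that joins two locations refutes neither of their conjectures. It says that one of the two is wrong, without saying which.

The price of this ambiguity turns out to be a classical parameter of the control-flow graph. We count rounds only, and we let learners conjecture arbitrary sets. With $T$, $d$, and $r$ as in the abstract, we prove the following.

- For any concept classes, finite or infinite, and any graph with $k$ locations, $6k^2d\,(4k(T+3))^r\ln(2T+4)$ refutations suffice (Theorem 4.1).
- The exponent $r$ is optimal *for every graph*, even when $d=O(\log T)$, all locations use the same class, and the learner is randomized (Theorem 6.1). This is our main result.
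- The freedom to conjecture arbitrary sets is necessary. Without it, one conjunctive and one disjunctive invariant over $n$ variables already cost $2^n-1$ refutations (Section 2).

### Related Work

The closest work on the complexity of ICE-learning is by Feldman, Immerman, Sagiv, and Shoham [8], who show that implications can be exponentially less informative than labeled examples. Polynomial bounds for invariant inference under conditions on the transition system appear in [9]. These results concern a single invariant. Our lower bound is relative to the best ICE-learner for one location, so it isolates the additional cost of control flow. Learners for several invariants have been implemented, for instance in Horn-ICE [7], but we know of no earlier bound on their rounds in terms of the control-flow graph.

Without implications, the optimal number of refutations is the Littlestone dimension [16]. Its behavior under Boolean combinations of classes is studied in [1, 12], and query learning of cross products in [3]. Our learner borrows two devices from this area: weighted copies of a learner that split on ambiguous feedback [2], and small certificates that a set is not a concept [4, 15].

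Cycle rank is due to Eggan [6]; see also [14]. The walk in Section 6.2 is essentially an escape strategy in the search game for cycle rank [13].

The closest mathematical precedent is a theorem of Mendel and Naor [17]. They show that the ultrametric distortion of a union of two sets is at most about the product of their distortions, and that this is sharp for subsets of the line. Lemma 3.1 is a directed, graph-dependent form of their upper bound, phrased through chains as in [5]. Their example does not give a lower bound for learning. It concerns one fixed metric, whereas the relevant metric changes whenever the teacher eliminates concepts. Sections 5 and 6 build an example that works for all these metrics at once.

## 2. Illustrative Examples

**A counter:** Take the configurations $0,\dots,M$ and the concepts $\{x: x\le c\}$ for $0\le c<M$. With labeled examples, binary search needs about $\log_2M$ rounds. Now let $0$ be positive, let $M$ be negative, and let the program have all transitions $(x,x+1)$ but one. Every conjecture that contains $0$ and omits $M$ cuts some pair $(x,x+1)$, and reporting this pair eliminates only one concept. The teacher can therefore force $M-1$ refutations.

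Her weapon is a *chain* that leads from true to false and loses few concepts at each step. With several locations, a chain can leave a location where it would have to take a large step, and cover the distance in small steps elsewhere. Cycle rank measures how deeply such detours can be nested.

**A conjunction and a disjunction:** Identify a valuation of $n$ Boolean variables with the set $x\subseteq[n]=\{1,\dots,n\}$ of true variables. At a location $u$ we seek a conjunction $\{x:A\subseteq x\}$, and at a location $v$ a disjunction $\{x:B\cap x\ne\emptyset\}$. Houdini and its dual learn either one alone with at most $n$ refutations.

Consider a program with a secret $A^*\subseteq[n]$, the initial configuration $(u,[n])$, the bad configuration $(v,\emptyset)$, and the transitions
$$(u,x)\to(v,x)\quad(x\ne A^*),\qquad\qquad (v,\{i\})\to(u,[n]\setminus\{i\})\quad(i\in[n]).$$
The pair $(A^*,[n]\setminus A^*)$ is a correct annotation. Suppose the learner conjectures $(A,B)$. If $A$ and $B$ meet, a transition of the second kind refutes it and reveals nothing. Otherwise $(u,A)\to(v,A)$ refutes it, unless $A=A^*$. Each answer eliminates at most one secret, so a learner confined to such pairs can be refuted $2^n-1$ times.

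With arbitrary conjectures, Theorem 4.1 gives $O(n^2\log n)$ rounds for all programs with this control flow and an annotation of this shape.

## 3. ICE-Learning over a Control-Flow Graph

A *control-flow graph* $G$ is a directed graph, possibly with self-loops, on a set $L$ of $k$ *locations*. The locations are the annotation points of a program, and the edges are the basic paths between them. Let $D$ be a domain, and let $\mathcal C_v\subseteq2^D$ be a nonempty concept class for each $v\in L$.

A *data-point* is an element of $L\times D$, and a *hypothesis* is a set of data-points. A hypothesis is an *annotation* if its slice at each $v$ belongs to $\mathcal C_v$. A *target description over $G$* is a triple $(P,N,R)$, where $P$ and $N$ are sets of data-points and $R$ is a set of pairs $((u,x),(v,y))$ in which $(u,v)$ is an edge of $G$. A hypothesis is *correct* if it contains $P$, avoids $N$, and is closed under $R$. The description is *solvable* if some annotation is correct.

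In each round the learner conjectures a hypothesis $H$. If $H$ is correct, learning ends. Otherwise the teacher *refutes* it with an answer of her choice: a point of $P\setminus H$, a point of $N\cap H$, or a pair $(z,z')\in R$ with $z\in H$ and $z'\notin H$. A learner is a function from all finite sequences of answers to hypotheses. The *cost over $G$* is the least number of refutations that a learner can guarantee on all solvable descriptions, against all teachers.

For a single class $\mathcal C$, let $T(\mathcal C)$ be the cost over one location with a self-loop. This is iterative ICE-learning as in [11], with unrestricted conjectures. Let $d(\mathcal C)$ be the cost over one location with no edge. Clearly $d(\mathcal C)\le T(\mathcal C)$, and majority voting gives $d(\mathcal C)\le\log_2|\mathcal C|$.

### 3.1 Cycle rank

The *cycle rank* $\operatorname{cr}(G)$ is defined recursively. An acyclic graph, including the empty graph, has cycle rank $0$. If $G$ is strongly connected and has an edge, then $\operatorname{cr}(G)=1+\min_v\operatorname{cr}(G-v)$. In all other cases, $\operatorname{cr}(G)$ is the largest cycle rank of a strongly connected component.

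A sequence of simple loops has cycle rank $1$. The complete graph on $k$ locations, with self-loops, has cycle rank $k$.

A nest of $j$ while-loops gives a path on $j$ locations, with edges in both directions and a self-loop at the innermost location. Without the self-loop, the longest such path of cycle rank at most $r$ has $p_r=2p_{r-1}+1$ locations, where $p_0=1$. With it, the number is $a_r=p_{r-1}+1+a_{r-1}$, where $a_0=0$. Hence $a_r=2^{r+1}-2$, and the nest has cycle rank $\lfloor\log_2(j+1)\rfloor$.

### 3.2 Chains

Fix a finite measure $\mu$ on a finite set. A *chain* is any sequence $S_0,\dots,S_s$ of subsets; the sets need not be nested. Its *loss* is $\mu(S_0\setminus S_s)$. Its *stride* is $\max_a\mu(S_a\setminus S_{a+1})$, or $0$ if $s=0$. We use the triangle inequality $\mu(S\setminus S'')\le\mu(S\setminus S')+\mu(S'\setminus S'')$ throughout.

**Lemma 3.1.** *Let a chain of stride at most $\delta$ be labeled by a walk in a graph $G$ with $k$ vertices, one vertex per set. Suppose that every subsequence with a constant label has loss at most $K$ times its own stride. Then the chain has loss at most $k\,(4k(K+2))^{\operatorname{cr}(G)}\delta$.*

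To prove this, put $\Lambda_j=k(4k(K+2))^j$. We show by induction on $j$ that a contiguous piece of the chain has loss at most $\Lambda_j\delta$ if its labels lie in an induced subgraph of cycle rank at most $j$. For $j=0$ the piece has at most $k$ sets.

For $j>0$, split the piece into at most $k$ contiguous parts, each within one strongly connected component of the subgraph. Consider one part. Its component has a vertex $v$ whose removal leaves cycle rank at most $j-1$. By induction, the loss between successive occurrences of $v$ is at most $(\Lambda_{j-1}+2)\delta\le3\Lambda_{j-1}\delta$. The same bound holds up to the first occurrence, from the last occurrence on, and for the whole part if $v$ does not occur.

Applying the assumption to the occurrences of $v$, we find that the part has loss at most $3(K+2)\Lambda_{j-1}\delta$. The piece therefore has loss at most $k(3(K+2)\Lambda_{j-1}+1)\delta\le\Lambda_j\delta$. ∎

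## 4. A Learner for Many Locations

Suppose that $T(\mathcal C_v)\le T$ and $d(\mathcal C_v)\le d$ for all $v$, where $T$ and $d$ are integers. Put
$$q=2T+4,\qquad \Lambda=k\,(4k(T+3))^{\operatorname{cr}(G)},\qquad \delta=\frac1{3\Lambda}.$$

For each $v$, fix a learner for $\mathcal C_v$ that is refuted at most $d$ times when there are no implications. An *expert* consists of a history of at most $d$ labeled points for each of these $k$ learners. Its conjecture is the hypothesis formed by their next conjectures.

To *correct* an expert at $(v,x)$, we append $x$ to its history for $v$, with the label that contradicts its conjecture, and divide its weight by $q$. The result is discarded if that history now has more than $d$ entries.

Our learner keeps a pool of weighted experts, initially one expert with empty histories and weight $1$. A round has three steps.

(1) While the conjecture of some expert, at some location $v$, agrees with no concept of $\mathcal C_v$ on some set $Q$ of at most $q$ points, replace this expert by its $|Q|$ corrections at the points of $Q$. This terminates because histories have bounded length.

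(2) Let $\mu$ be the normalized weight on the pool, and let $S_z$ be the set of experts whose conjecture contains the data-point $z$. Conjecture the least set $H$ that contains all $z$ with $\mu(S_z)\ge2/3$ and is closed under the following rule: if $z\in H$, there is an edge from the location of $z$ to that of $z'$, and $\mu(S_z\setminus S_{z'})\le\delta$, then $z'\in H$.

(3) Replace every expert whose conjecture violates the teacher's answer by its corrections at the one or two data-points of the answer.

### Convergence

Fix a correct annotation, and call an expert *truthful* if all labels in its histories agree with it. When a truthful expert is replaced in Step 1 or Step 3, its conjecture differs from the annotation at one of the points involved. The correction at that point is truthful. It is not discarded, since each truthful history is a sequence of refutations on a solvable description without implications. So the pool always contains a truthful expert, and its total weight is at least $q^{-kd}$.

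Next we show that after Step 1, for any data-points $z_0,\dots,z_s$ at a single location $v$, the chain $S_{z_0},\dots,S_{z_s}$ has loss at most $T+1$ times its stride. Run an optimal ICE-learner for $\mathcal C_v$ against the positive point $z_0$, the negative point $z_s$, and the implications $(z_a,z_{a+1})$. No set satisfies all these constraints, so we can refute the learner $T+1$ times.

Consider the two labeled points together with the at most $T+1$ implications used in this run. No concept satisfies them, since otherwise the learner would have been refuted $T+1$ times on a solvable description. They involve at most $q$ points, so by Step 1 no expert satisfies them either. Hence every expert in $S_{z_0}\setminus S_{z_s}$ violates one of these implications, which gives the bound.

Every $z\in H$ is the end of a sequence of data-points that follows $G$, starts at measure at least $2/3$, and has stride at most $\delta$. Lemma 3.1 with $K=T+1$ gives $\mu(S_z)\ge2/3-\Lambda\delta=1/3$. Every $z\notin H$ has $\mu(S_z)<2/3$. A labeled point that refutes $H$ is thus violated by at least a third of the weight. An implication that refutes $H$ is violated by more than a $\delta$ fraction, by the closure rule.

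Step 3 keeps at most $2/q\le1/2$ of the violating weight. After $j$ refutations we therefore have $q^{-kd}\le(1-\delta/2)^j$, so $j\le6\Lambda kd\ln q$. We have proved our upper bound.

**Theorem 4.1.** *If $T(\mathcal C_v)\le T$ and $d(\mathcal C_v)\le d$ at each of the $k$ locations of $G$, then the cost over $G$ is at most*
$$6k^2d\,\bigl(4k(T+3)\bigr)^{\operatorname{cr}(G)}\ln(2T+4).$$

## 5. A Sequence of Sets without Shortcuts

For the lower bound we will distribute one chain over the locations so that no location receives a useful part of it. The counter of Section 2 is unsuitable, because any $M'$ of its configurations form a counter of length $M'$. We need a way of emptying a set that no short chain can imitate, whatever the measure. Our construction is a randomized variant of the Chinese rings puzzle.

**Lemma 5.1.** *Fix $h\ge2$. For all large $n$ and $b=n^h$, there are sets $[b]=X_0,X_1,\dots,X_m=\emptyset$, with $m$ odd and $m\le2^{(n+1)h}+1$, such that:*

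(i) *$X_t\subseteq[b]$ and $|X_t\setminus X_{t+1}|\le1$ for all $t<m$;*

(ii) *for every measure on $[b]$, every chain of at most $b^2$ sets taken from $X_0,\dots,X_m$, in any order and with repetitions allowed, has loss at most $n^2$ times its stride.*

**The rules of the puzzle:** Let $\ell=\lceil3\log_2n\rceil$. Choose an $n\times n$ matrix $M$ of bits such that, for any sequence of distinct $j_1,\dots,j_\ell$, fewer than $\ell$ indices $i$ make $M(j_1,i),\dots,M(j_\ell,i)$ nondecreasing. A random matrix fails with probability at most $n^{2\ell}((\ell+1)2^{-\ell})^\ell$, which is less than $1$ for large $n$.

We define families $\mathcal F_e$ of subsets of $[n]^e$. The family $\mathcal F_0$ consists of both subsets of the one-point set. For $e\ge1$, *section $j$* of a set $X\subseteq[n]^e$ is $\{y:(j,y)\in X\}$. The family $\mathcal F_e$ consists of two kinds of sets:

- sets all of whose sections are empty or full;
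- sets with exactly one section $j$ that is neither empty nor full, where this section belongs to $\mathcal F_{e-1}$ and each section $i<j$ is full precisely if $M(j,i)=1$. We then call $j$ *active*.

**The sequence:** By induction on $e$, we empty the full set within $\mathcal F_e$ in $m_e$ steps, removing at most one element per step. Clearly $m_0=1$. For $e\ge1$, let $\mathrm{Clear}(0)$ do nothing, and let $\mathrm{Clear}(j)$ empty the sections $1,\dots,j$ as follows.

(1) Run $\mathrm{Clear}(j-1)$.

(2) In one step, fill section $j$ and all sections $i<j$ with $M(j,i)=1$.

(3) Empty section $j$ by the sequence for $\mathcal F_{e-1}$.

(4) Run $\mathrm{Clear}(j-1)$.

Started on the full set, $\mathrm{Clear}(n)$ stays in $\mathcal F_e$ and takes $m_e=(2^n-1)(m_{e-1}+1)\le2^{n+1}m_{e-1}$ steps. Take $e=h$, identify $[n]^h$ with $[b]$, and repeat the last set if needed to make $m$ odd. This gives (i).

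**Short chains:** Put $K_0=1$ and $K_e=3\ell(2\log_2b+1)K_{e-1}+n$. We show that, for any measure, a chain of at most $b^2$ sets from $\mathcal F_e$ with stride at most $\delta$ has loss at most $K_e\delta$. This is clear for $e=0$.

For $e\ge1$, restrict the measure to the elements that lie in the first set and not in the last. The loss is now the total mass, and the stride has not grown. By induction, each set $\{j\}\times[n]^{e-1}$ has mass at most $K_{e-1}\delta$. Call $j$ *heavy* if this mass exceeds $\delta$.

A heavy section cannot pass from full to empty without being active in between. It is also nonempty at the start and not full at the end. Hence every heavy index is active at some time.

Suppose that there are at least $3\ell p$ heavy indices, with $p\ge1$, and form blocks $J_1<\dots<J_p$ of $3\ell$ heavy indices each. We claim that an interval of the chain in which at least $2\ell$ members of $J_a$ become active contains at least $2^a$ sets. For $a=1$ this holds because at most one index is active at a time.

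For $a>1$, choose $2\ell$ times at which distinct members of $J_a$ are active. The first $\ell$ and the last $\ell$ of these times span two disjoint subintervals. In either one, let $j_1,\dots,j_\ell$ be the chosen indices in order of time. By the choice of $M$, for at least $2\ell$ members $i$ of $J_{a-1}$ the sequence $M(j_1,i),\dots,M(j_\ell,i)$ has a $1$ before a $0$. Each such section is full and later empty, so it becomes active within the subinterval. Both subintervals thus have at least $2^{a-1}$ sets, and the claim follows.

The claim gives $2^p\le b^2$, so there are fewer than $3\ell(2\log_2b+1)$ heavy indices. The other indices carry mass at most $n\delta$ in all. The total mass is therefore at most $K_e\delta$. Finally, $K_h=O(n(\log n)^{2h})\le n^2$ for large $n$, which proves (ii). ∎

## 6. A Matching Lower Bound

We now show that the exponent in Theorem 4.1 cannot be lowered for any graph.

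**Theorem 6.1.** *Let $G$ have cycle rank $r\ge1$, and let $\varepsilon>0$. For all large $T$ there is a class $\mathcal C$ on a finite domain with*
$$T(\mathcal C)\le T,\qquad|\mathcal C|\le T^{r+1},\qquad d(\mathcal C)\le(r+1)\log_2T,$$
*such that the cost over $G$, with $\mathcal C$ at every location, is at least $T^{r-\varepsilon}$. Every randomized learner can be refuted this often with probability at least $1/2$.*

The proof nests the sequence of Lemma 5.1 in itself $r$ times, which gives a chain of stride about $b^{-r}$. We route this chain through $G$ so that every location misses pieces of it at regular intervals, on each of the first $r-1$ levels. A chain confined to one location must be long, by Lemma 5.1, and so it must jump often. We add random noise that makes one of these jumps expensive.

Throughout, $G$ and $h\ge2$ are fixed, $n$ is large, and $b$, $m$, and the $X_t$ come from Lemma 5.1. Implicit constants may depend on $G$ and $h$.

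### 6.1 The noisy chain

A *word* is a nonempty sequence of at most $r$ digits from $\{0,\dots,m-1\}$, and a *leaf* is a word of length $r$. Prefixes are always nonempty. For a word $\sigma=\tau t$ with last digit $t$, put $\sigma^+=\tau(t+1)$. In the following definitions of $Y$, $Z$, and $U$, we also admit $m$ as a last digit.

Let $\Omega=[b^{r+1}]$. Choose uniformly random maps $g_1,\dots,g_r:\Omega\to[b]$. For each $\sigma$ whose last digit is not $0$, choose a *noise set* $Z_\sigma\subseteq\Omega$ that contains each element with probability $1/b$. All choices are independent. If $\sigma$ ends in $0$, put $Z_\sigma=\emptyset$. For $\sigma$ of length $i$ with last digit $t$, let
$$Y_\sigma=g_i^{-1}(X_t),\qquad U_\sigma=Y_\sigma\setminus Z_\sigma.$$
Thus $U_{\tau0}=\Omega$ and $U_{\tau m}=\emptyset$.

An element $\omega$ is *pending* at a word $\sigma$ if $\omega\in U_\sigma\setminus U_{\sigma^+}$. For each leaf $w$ we define a set $S_w\subseteq\Omega$. Given $\omega$, take the shortest prefix $\sigma$ of $w$ at which $\omega$ is not pending, or $\sigma=w$ if there is none. Then $\omega\in S_w$ if and only if $\omega\in U_\sigma$. The first leaf $0^r$ has $S_{0^r}=\Omega$.

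Apart from the maps $g_i$, the set $S_w$ depends only on $Z_\sigma$ for the prefixes $\sigma$ of $w$, and on $Z_{\sigma^+}$ for its proper prefixes. We say that $w$ *uses* these at most $2r-1$ sets.

The *base sets* are the fibers $g_i^{-1}(j)$ and the noise sets. We distinguish them by their indices. There are $2^{O(n)}$ leaves and base sets. We claim that the following properties hold with probability tending to $1$.

(a) For every leaf, at most $2^{r+1}b$ elements are pending at all its prefixes.

(b) Any $r+2$ different base sets have fewer than $b$ common elements.

(c) Let $V\subseteq\Omega$ with $|V|\ge bn^2$. Take $bn$ pairs $(w,Z)$ of a leaf and a noise set, where the noise sets are different and none of them is used by any of the leaves. If $|V\cap S_w|\ge|V|/3$ for all these pairs, then $|V\cap S_w\cap Z|>|V|/(6b)$ for one of them.

For (a), an element pending at $\sigma$ lies in $(Y_\sigma\setminus Y_{\sigma^+})\cup Z_{\sigma^+}$. This event has probability at most $2/b$, and these events are independent for the $r$ prefixes. The count is thus binomial with mean at most $2^rb$. By Chernoff's bound, it exceeds $2^{r+1}b$ with probability at most $e^{-b/3}$. Since $b\ge n^2$, a union bound applies.

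For (b), a given element lies in $r+2$ given base sets with probability at most $b^{-(r+2)}$. So $b$ elements do so with probability at most $|\Omega|^bb^{-(r+2)b}=b^{-b}$, and a union bound applies again.

For (c), fix the pairs and a set $V$ of size $x$, and condition on everything except the chosen noise sets. This determines the sets $S_w$. If they meet the assumption, then $\sum|V\cap S_w\cap Z|$ is binomial with mean at least $nx/3$. It is at most $nx/6$ with probability at most $e^{-nx/24}$. Because $x\ge bn^2$, the number of choices for $V$ and the pairs is at most $|\Omega|^x2^{O(bn^2)}=e^{O(x\log n)}$. Summing over $x$ proves the claim.

Fix choices that satisfy (a), (b), and (c). If $w'$ is the lexicographic successor of the leaf $w$, then
$$|S_w\setminus S_{w'}|\le2^{r+1}b,\tag{1}$$
and for the last leaf $w$ we have $|S_w|\le2^{r+1}b$.

Indeed, write $w=\tau t(m-1)\cdots(m-1)$ and $w'=\tau(t+1)0\cdots0$, and let $\omega\in S_w\setminus S_{w'}$. Then $\omega$ is pending at all prefixes of $\tau$, since otherwise both leaves treat it alike. Also $\omega\notin U_{\tau(t+1)}$, since otherwise $\omega\in S_{w'}$. Hence $\omega\notin U_{\sigma^+}$ for every prefix $\sigma$ of $w$ longer than $\tau$. For the last leaf, this holds with $\tau$ empty. At the first such prefix where $\omega$ is not pending, we would have $\omega\notin U_\sigma$, and so $\omega\notin S_w$. Thus $\omega$ is pending at all prefixes of $w$, and (a) applies.

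### 6.2 The class and the programs

Number the locations $0,\dots,k-1$. The odd digit $2j+1$ *bans* location $j\bmod k$, and even digits ban nothing. Among any $2k$ consecutive digits, every location is banned. Let $W_v$ be the set of leaves whose first $r-1$ digits do not ban $v$.

The domain $D$ consists of the leaves and one more point $\bot$. We define
$$c_{v,\omega}=\{w\in W_v:\omega\in S_w\},\qquad\mathcal C=\{c_{v,\omega}:v\in L,\ \omega\in\Omega\}.$$
Let $\alpha_\omega$ be the annotation that places $c_{v,\omega}$ at each location $v$.

To each sequence $\tau$ of at most $r-1$ digits we assign a strongly connected induced subgraph $G_\tau$ of cycle rank at least $r-|\tau|$. For the empty sequence, take a component of $G$ of cycle rank $r$. If $t$ bans a location $v$ of $G_\tau$, let $G_{\tau t}$ be a strongly connected component of $G_\tau-v$ of largest cycle rank. By the definition of cycle rank, this lowers the rank by at most one. Otherwise let $G_{\tau t}=G_\tau$.

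For a leaf $w$, let $G_w$ be the graph assigned to its first $r-1$ digits. It has an edge, and $w\in W_v$ for each of its locations $v$.

Consider successive leaves $w$ and $w'$, written as above. The digits $0$ and $m-1$ are even, and so is one of $t$ and $t+1$. Hence one of $G_w$ and $G_{w'}$ equals $G_\tau$ and contains the other. In particular, they share an edge.

We can now build a sequence of data-points $z_0,\dots,z_s$ that follows the edges of $G$. Go through the leaves in order. Keeping the configuration $w$, walk within $G_w$ to the tail of an edge shared with $G_{w'}$, and cross that edge while changing the configuration to $w'$. From the last leaf, cross any outgoing edge and change the configuration to $\bot$.

Every $\alpha_\omega$ contains $z_0$ and omits $z_s$. A point $(v,w)$ of the sequence lies in $\alpha_\omega$ exactly if $\omega\in S_w$. By (1), each pair $(z_a,z_{a+1})$ is violated by $\alpha_\omega$ for at most $2^{r+1}b$ values of $\omega$.

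The description for $\omega$ has $P=\{z_0\}$ and $N=\{z_s\}$, and $R$ consists of those pairs $(z_a,z_{a+1})$ that $\alpha_\omega$ satisfies. It is solvable.

Let a learner play against a fictitious teacher who uses $z_0$, $z_s$, and *all* the pairs, choosing her answers by a fixed rule. She can refute every hypothesis. Her first
$$\lfloor b^r/2^{r+2}\rfloor\tag{2}$$
answers contradict $\alpha_\omega$ for at most half of the values of $\omega$. For every other $\omega$, they are legal answers on the description for $\omega$. So the cost over $G$ is at least (2).

For a randomized learner, let the real teacher copy the fictitious one as long as this is legal. Averaging over $\omega$ gives one description on which the learner is refuted this often with probability at least $1/2$.

### 6.3 Chains at a single location

It remains to show that $\mathcal C$ is easy at one location. Put
$$\eta=n^{-(2r+1)},\qquad B=bn^2\eta^{-(2r+3)}.$$
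For a location $v$ and a set $V\subseteq\Omega$, let $H(v,V)$ be the set of leaves reachable from $0^r$ within $W_v$ by moves $w\to w'$ with $|V\cap(S_w\setminus S_{w'})|\le|V|/B$. A move may join any two leaves of $W_v$.

**Lemma 6.2.** *If $|V|\ge B$, then every $w\in H(v,V)$ has $|V\cap S_w|>|V|/B$.*

Suppose instead that a sequence of such moves ends at a leaf $w$ with $|V\cap S_w|\le|V|/B$. We derive a contradiction in four steps.

**Shrinking $V$:** The *test sets* are the base sets and the sets $Y_\sigma\cap Z_{\sigma^+}$. Start with $V'=V$. While some test set contains more than an $\eta$ fraction of $V'$ but not all of it, intersect $V'$ with that set.

No test set is used twice. Each lies in the base set from which it is defined, and each base set gives rise to at most two test sets. So $2r+3$ intersections would leave at least $\eta^{2r+3}B=bn^2$ elements in $r+2$ different base sets, contrary to (b). The process therefore ends with $|V'|\ge\eta^{2r+2}|V|\ge bn^2$.

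Let $\nu$ be the uniform probability measure on $V'$. Every test set now has measure $1$ or at most $\eta$. Every move of our sequence satisfies
$$\nu(S_w\setminus S_{w'})\le\frac{|V|}{B|V'|}\le\frac{\eta}{bn^2}\le\min\Bigl\{\eta,\frac1{6b}\Bigr\}.\tag{3}$$

The measure $\nu(S_w)$ starts at $1$ and ends at most at $\eta$. Take the first leaf where it is below $1/3$ and the last earlier leaf where it is above $2/3$, and keep only the leaves strictly between them. All remaining leaves have $1/3\le\nu(S_w)\le2/3$. The first has measure at least $2/3-\eta$, and the last at most $1/3+\eta$.

**Pivots:** Call a word $\sigma$ *saturated* if $V'$ is contained in one of the two sets
$$Y_\sigma\setminus Y_{\sigma^+},\qquad Y_\sigma\cap Z_{\sigma^+}.\tag{4}$$
The first is a fiber or empty, and the second is a test set. So if $\sigma$ is not saturated, both have measure at most $\eta$.

If $\sigma$ is saturated, then $V'\subseteq Y_\sigma$ and $V'\cap U_{\sigma^+}=\emptyset$. In that case the elements of $V'\setminus Z_\sigma$ are pending at $\sigma$, and the other elements of $V'$ lie outside $U_\sigma$.

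If all prefixes of a remaining leaf $w$ were saturated, then $V'\cap S_w$ would be $V'$ with $r$ sets $Z_\sigma$ removed. Its measure would be $0$ or at least $1-r\eta$, which is impossible. So $w$ has a shortest unsaturated prefix $\sigma$, which we call its *pivot*.

Let $Z^*$ be the union of the sets $Z_\rho$ over all prefixes $\rho$ of $\sigma$, including $\sigma$. An element of $V'\cap S_w$ is pending at all proper prefixes of $\sigma$, and it lies in $U_\sigma$. Hence
$$V'\cap S_w\subseteq Y_\sigma\setminus Z^*\subseteq U_\sigma.\tag{5}$$
In particular, none of these sets $Z_\rho$ has measure $1$, so $\nu(Z^*)\le r\eta$.

Conversely, take an element of $V'\cap Y_\sigma$ that avoids $Z^*$ and both sets in (4). It is pending at all proper prefixes of $\sigma$ and lies in $U_\sigma\cap U_{\sigma^+}$, so it belongs to $S_w$. We obtain
$$\nu(S_w\setminus Y_\sigma)=0,\qquad\nu(Y_\sigma\setminus S_w)\le(r+2)\eta.\tag{6}$$
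Since $\nu(S_w)\le2/3$, the pivot does not end in $0$. Thus $Z_\sigma$ is a noise set.

**There are many pivots:** Erase the cycles from the sequence of pivots. This leaves distinct pivots $\sigma_1,\dots,\sigma_p$, running from the pivot of the first leaf to that of the last. For each $a<p$ there is a move $w_a\to w'_a$ between remaining leaves with pivots $\sigma_a$ and $\sigma_{a+1}$.

By (3) and (6), the chain $Y_{\sigma_1},\dots,Y_{\sigma_p}$ has stride at most $(r+3)\eta$ and loss at least $1/3-(r+4)\eta\ge1/4$. Label $Y_{\sigma_a}$ by the length of $\sigma_a$. The labels form a walk in the complete graph on $r$ vertices with self-loops, which has cycle rank $r$.

Suppose that $p\le b^2$. Lemma 5.1(ii), applied to the image of $\nu$ under $g_i$, shows that every subsequence with label $i$ has loss at most $n^2$ times its stride. Lemma 3.1 then bounds the loss of the whole chain by
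$$r\,(4r(n^2+2))^r\,(r+3)\eta=O(1/n),$$
which is less than $1/4$. Hence $p>b^2$.

**Some move is expensive:** Call an index $a<p$ *local* if $\sigma_{a+1}=\sigma_a^+$ and $|\sigma_a|<r$. There cannot be $2k$ consecutive local indices. They would give a pivot of length less than $r$ whose last digit bans $v$, whereas all our leaves lie in $W_v$. So at least $\lfloor b^2/(2k)\rfloor\ge4rbn$ indices are not local.

If $a$ is not local, then $w_a$ does not use $Z_{\sigma_{a+1}}$. To see this, write $\sigma_{a+1}=\tau t$, where all prefixes of $\tau$ are saturated and $\tau t$ is not. There are two ways in which $w_a$ could use $Z_{\tau t}$.

- The word $\tau t$ is a prefix of $w_a$. Then it is the pivot of $w_a$, although $\sigma_a\ne\sigma_{a+1}$.
- The word $\tau(t-1)$ is a proper prefix of $w_a$. By (5), $U_{\tau t}$ contains the nonempty set $V'\cap S_{w'_a}$, so $\tau(t-1)$ is not saturated. It is therefore the pivot of $w_a$, and $a$ is local.

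Now join two non-local indices $a$ and $a'$ by an undirected edge if $w_a$ uses $Z_{\sigma_{a'+1}}$. Each leaf uses at most $2r-1$ noise sets, and the pivots are distinct. Every nonempty induced subgraph thus has a vertex of degree at most $4r-2$, and greedy selection finds an independent set of $bn$ indices.

Property (c) applies to $V'$ and the pairs $(w_a,Z_{\sigma_{a+1}})$ for these indices. It gives an index $a$ with
$$\nu(S_{w_a}\cap Z_{\sigma_{a+1}})>\frac1{6b}.$$
But $V'\cap S_{w'_a}$ avoids $Z_{\sigma_{a+1}}$, by (5). So the move $w_a\to w'_a$ contradicts (3), and Lemma 6.2 follows. ∎

### 6.4 The learner for a single location

The ICE-learner for $\mathcal C$ tries the subclasses $\{c_{v,\omega}:\omega\in\Omega\}$ one after another. For the current $v$, it keeps the set $V$ of all $\omega$ such that $c_{v,\omega}$ satisfies the answers so far. It moves to the next $v$ when $V$ is empty.

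If $|V|<B$, it conjectures $c_{v,\omega}$ for some $\omega\in V$, and a refutation eliminates that element. Otherwise it conjectures $H=H(v,V)$, and there are three kinds of refutation.

- A negative point $w\in H$ eliminates $V\cap S_w$, which has more than $|V|/B$ elements by Lemma 6.2.
- An implication $(w,x)$ has $w\in H$ and $x\notin H$. If $x\in W_v$, it eliminates more than $|V|/B$ elements by the definition of $H$. If $x\notin W_v$, it eliminates all of $V\cap S_w$.
- A positive point $x\notin H$ has the same effect as the implication $(0^r,x)$.

Every refutation thus removes at least a $1/B$ fraction of $V$. On a solvable description, some subclass is never exhausted. With $c=(2r+1)(2r+3)+3$ we get, for large $n$,
$$T(\mathcal C)\le k\,(B\ln|\Omega|+1)\le n^{h+c}.$$

The constant $c$ does not depend on $h$. Given $\varepsilon$, choose $h\ge2$ with $hr/(h+c)>r-\varepsilon$. Given a large $T$, take $n=\lfloor T^{1/(h+c)}\rfloor$. Then $T(\mathcal C)\le T$ and $|\mathcal C|\le kn^{h(r+1)}\le T^{r+1}$, which also gives the bound on $d(\mathcal C)$. The lower bound (2) is $\lfloor n^{hr}/2^{r+2}\rfloor\ge T^{r-\varepsilon}$. This completes the proof of Theorem 6.1. ∎

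The two theorems and the cycle ranks computed in Section 3.1 now answer our question.

**Corollary 6.3.** *For every control-flow graph $G$, the least $e\ge0$ such that the cost over $G$ is at most $d^{O(1)}T^{e+o(1)}$ for all concept classes is $\operatorname{cr}(G)$. This exponent is $1$ for a sequence of simple loops, $\lfloor\log_2(j+1)\rfloor$ for $j$ nested loops, and $k$ for $k$ locations with unrestricted control flow. In particular, no polynomial in $k$ and $T$ bounds the cost.*

## 7. Conclusions

The worst-case cost of ICE-learning an annotation is governed by the cycle rank of the control flow. The dependence on $T$ is linear for loops in sequence and for two nested loops, quadratic for three nested loops, and cubic for seven.

Three questions remain. First, our bounds match when $d=T^{o(1)}$, but we do not know whether the factor $d$ in Theorem 4.1 is needed when $d$ is comparable to $T$ and the graph has a cycle. Second, we have bounded rounds only, and we have not bounded the running time of the learner or the size of its conjectures. Finally, our hard classes come from a probabilistic construction, and it is open whether the exponent is attained by a template used in practice.
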